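# A Sharp Golden-Ratio Bound for Transmitter Cooperation in MIMO Multiple Access Channels: The High-SNR m-Core with Single User Decoding and Per-Antenna Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmitters sharing a Gaussian MIMO multiple access channel maximize their sum rate by signaling jointly, but some of them may earn more by breaking away. In the partition form game of Yerramalli, Jain and Mitra, a single user decoding receiver was reported to prevent this at high SNR. We show that this fails for multi-antenna receivers, and we determine exactly how badly. The *cost of stability* is the factor by which the cooperative sum rate must be inflated to satisfy every coalition, when each deviating coalition expects the others to stay together. Under per-antenna power constraints, its high-SNR value is at most the golden ratio $\varphi=(1+\sqrt5)/2$ on every channel, for any numbers of users and antennas. The constant is sharp, and i.i.d. Rayleigh channels approach it. When coalitions pool their power, the sharp constant is 2.

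We also locate the onset of instability. Cooperation is stable whenever the channel has full column rank and its weakest mode has an SNR of at least 4 dB. On large Rayleigh channels with equal-power single-antenna users, one user more than the number of receive antennas makes it unstable at high SNR, with high probability. At every load $\beta>1$ other than $\beta=2$, which remains open, it is unstable with high probability above an SNR that depends only on $\beta$.

## I. Introduction

Joint transmission turns separate transmitters (TXs) into one large antenna array. When the TXs have different owners, the array survives only if its rate can be divided so that no group prefers to leave. Consider several operators whose base stations serve one multi-antenna receiver (RX), each paid by the bit. The RX would like to know whether they will cooperate voluntarily and, if not, how large a reward or penalty will make them do so.

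Early coalitional studies of the multiple access channel (MAC) valued a coalition as though the outsiders jammed it [2], [3]; see also [4]. Yerramalli, Jain and Mitra [1] replaced jamming by competition: outsiders keep sending their own data, and each coalition earns its Nash equilibrium (NE) rate. For single user decoding (SUD), Theorem 5 of [1] states that the core is nonempty at high SNR, and simulations reported there suggest the same at every SNR. That paper also proposes penalties for games with an empty core, without bounding their size. Such penalties have been studied for zero-forcing coalitions in interference channels [5]. In abstract super-additive games with $K$ players, the required subsidy can be of order $\sqrt K$ times the grand coalition's value [6]. We know of no earlier bound for the game of [1] that is independent of the network size.

The proof of [1, Thm. 5] takes a deviating coalition's rate to stay bounded as the noise vanishes. This is correct for one RX antenna. With several, competing coalitions may water-fill into separate subspaces, and a deviator then obtains interference-free streams. The same separation is known for frequency-selective and fading scalar MACs [8], [9].

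*Our main result is that, with SUD and per-antenna constraints, and with outsiders who stay merged, the worst-case cost of stability $\kappa$ at high SNR is exactly the golden ratio.* Table I lists the results. The upper bound comes from a matrix inequality that holds at every SNR and yields an explicit allocation.

**Table I.** PP and SP denote per-antenna and sum power constraints. The RX has $M$ antennas and uses SUD, and $\kappa$ refers to merging expectations. The Rayleigh rows assume $K$ equal-power single-antenna TXs and hold with probability tending to 1 as $M\to\infty$.

| Channel and regime | Power | Result |
|---|---|---|
| $H^*H\succeq\frac52N_0I$ | PP, SP | Every core is nonempty (Thm. 1) |
| Any channel, $N_0\to0$ | PP | Worst-case $\kappa$ is $\varphi$ (Thms. 2, 4) |
| Any channel, $N_0\to0$ | SP | Worst-case $\kappa$ is $2$ (Thm. 3) |
| Rayleigh, $M<K\le(\varphi-\epsilon)M$, $N_0\to0$ | PP, SP | $\kappa\to K/M$ (Thm. 4) |
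| Rayleigh, $K/M\to\beta>1$, $\beta\ne2$ | PP, SP | $\kappa>1$ above an SNR depending only on $\beta$ (Thm. 5) |

Sections II and III set up the game and the channel. Section IV treats arbitrary channels, Section V treats Rayleigh channels, and Section VI concludes.

## II. Cooperative Game Theory - Preliminaries

Let $\mathcal K=\{1,\dots,K\}$. A partition form game assigns a transferable utility $v(S;\mathcal P)$ to each coalition $S$ in each partition $\mathcal P$ of $\mathcal K$. Write $C$ for the utility of the grand coalition (GC), and $x(S)=\sum_{k\in S}x_k$ for an allocation $x$.

A core consists of the allocations with $x(\mathcal K)=C$ that give each coalition at least what it expects from deviating. The expectation depends on how the outsiders $T=\mathcal K\setminus S$ organize themselves [12]. In the *m-core* they merge, so $S$ expects
$$v(S):=v(S;\{S,T\}).$$
In the *r-core* they choose a partition that maximizes their total utility. These two cores are identified in [1]. We work with the m-core and do not rely on that identification.

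**Definition 1.** The *cost of stability*, a ratio form of the notion in [6], is
$$\kappa=\min\{x(\mathcal K)/C:\ x(S)\ge v(S)\text{ for all }S\subseteq\mathcal K\}.$$

Thus $\kappa\ge1$, with equality exactly when the m-core is nonempty. The GC can be stabilized by a subsidy $(\kappa-1)C$. It can also be stabilized by capping each deviator at the fraction $1/\kappa$ of its rate, and when $\kappa>1$ no larger common fraction works.

## III. Signal Model

The TXs have $n$ antennas in total, and the RX observes
$$y=HX+z,\qquad z\sim\mathcal{CN}(0,N_0I_M).$$
The matrix $H$ is fixed, known to all, and has no zero column. We identify a coalition with its set of antennas and write $H_S$ for the corresponding columns. Logarithms are natural, $^*$ is the conjugate transpose, and matrix norms are operator norms.

Each coalition $U$ uses a Gaussian codebook with covariance $Q_U$, independently of the other coalitions. The input covariance $Q$ is therefore block diagonal, and the received covariance is $R=N_0I+HQH^*$.

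Antenna $j$ has a budget $p_j>0$. Put $P_U=\sum_{j\in U}p_j$ and $P=P_{\mathcal K}$. As in [1], there are two kinds of constraint.

- **PP:** $Q_{jj}\le p_j$. We rescale the columns of $H$ so that every $p_j=1$.
- **SP:** $\operatorname{Tr}Q_U\le P_U$, where a TX's budget is counted as split equally among its antennas. We rescale $H$ by a scalar so that $\min_jp_j=1$.

In both cases $Q=I$ is feasible for every partition. Under SUD, coalition $U$ earns
$$\log\det R-\log\det(R-H_UQ_UH_U^*),\tag{1}$$
and $v(U;\mathcal P)$ is this rate at an NE. All results below hold for every choice of NE.

Projecting $y$ onto the column space of $H$ changes no rate, so assuming $\operatorname{rank}H=M$ loses no generality. Multiplying $y$ by an invertible matrix changes neither rates nor equilibria.

## IV. TX Cooperation Game with Single User Decoding Receiver

### A. Non-cooperative game between TXs

The first lemma collects standard optimality conditions [7], [10].

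**Lemma 1.** The NEs of a partition are the feasible block-diagonal maximizers of $\log\det R$. At an NE all power constraints are tight. There is a matrix $D=\operatorname{diag}(d_j)$ with $0<d_j\le1$, constant on each coalition under SP, such that every coalition $U$ satisfies
$$H_U^*R^{-1}H_U\preceq D_U,\qquad H_U^*R^{-1}H_UQ_U=D_UQ_U.\tag{2}$$
Consequently $H_UD_U^{-1}H_U^*\preceq R$ and $\operatorname{Tr}(DQ)\le M$.

*Proof.* The second term of (1) does not depend on $Q_U$. Hence the coalitions' Karush–Kuhn–Tucker conditions (2) are together those of the concave function $\log\det R$. Each $d_j\ge h_j^*R^{-1}h_j$ is positive, so the constraints are tight.

Since $R\succeq H_UQ_UH_U^*$, (2) gives
$$Q_U^{1/2}D_UQ_U^{1/2}=Q_U^{1/2}H_U^*R^{-1}H_UQ_U^{1/2}\preceq I.$$
Thus $d_jQ_{jj}\le1$. Under PP every $Q_{jj}=1$, and under SP each coalition has some $Q_{jj}\ge1$. So $d_j\le1$.

The first condition in (2) is equivalent to $H_UD_U^{-1}H_U^*\preceq R$. The second gives $\operatorname{Tr}(DQ)=M-N_0\operatorname{Tr}R^{-1}$. ∎

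For an NE of the partition $\{S,T\}$, define
$$A=H_SQ_SH_S^*,\qquad B=H_TQ_TH_T^*,\qquad r=\operatorname{Tr}(R^{-1}A),$$
$$\Delta=H_TD_T^{-1}H_T^*-H_SD_S^{-1}H_S^*.$$
The number $r\le\operatorname{rank}A$ is a fractional count of the dimensions that $S$ occupies.

**Lemma 2.** Let $\operatorname{rank}H=M$.

(a) $\Delta$ has at least $\operatorname{rank}B$ nonnegative eigenvalues and at least $\operatorname{rank}A$ nonpositive eigenvalues.

(b) For every $\gamma\ge1$, we have $v(S)\le r\log\gamma+\operatorname{Tr}A/(\gamma N_0)$.

(c) For $N_0\le1$,
$$v(S)\ge(M-\operatorname{rank}B)\log\tfrac1{N_0}+\log\det HH^*-\|H\|^2P,$$
$$\log\det HH^*\le C-M\log\tfrac1{N_0}\le\|H\|^2P.$$

*Proof.* (a) By (2),
$$H_TD_T^{-1}H_T^*R^{-1}B=B.\tag{3}$$
So every $w$ in the range of $R^{-1}B$ satisfies
$$w^*H_TD_T^{-1}H_T^*w=w^*Rw\ge w^*H_SD_S^{-1}H_S^*w.$$
Thus $\Delta$ is nonnegative on a subspace of dimension $\operatorname{rank}B$. The other claim is symmetric.

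(b) Let $s_m$ be the eigenvalues of $(N_0I+B)^{-1}A$. Then $v(S)=\sum\log(1+s_m)$, $r=\sum s_m/(1+s_m)$ and $\sum s_m\le\operatorname{Tr}A/N_0$. Now sum the inequality
$$\log(1+s)\le\frac s{1+s}\bigl(1+\log(1+s)\bigr)\le\frac s{1+s}\log\gamma+\frac s\gamma.$$

(c) Since $Q=I$ is feasible, $\log\det R\ge\log\det HH^*$ in every partition. For the remaining bounds, apply
$$\log\det(N_0I+E)\le(M-\operatorname{rank}E)\log N_0+\operatorname{Tr}E$$
to $E=B$ and to the GC's received signal covariance. Both have trace at most $\|H\|^2P$. ∎

Part (a) says that two competing coalitions use at most $M+\dim\ker\Delta$ streams between them. Competition alone therefore limits how much they interfere.

**Lemma 3.** If $S$ is one single-antenna TX, its value in the r-core is $v(S)$.

*Proof.* This TX uses full power in every partition, so $A$ is fixed. By the chain rule, outsiders with total received covariance $B$ earn at most
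$$\log\det(N_0I+A+B)-\log\det(N_0I+A)$$
in total. When merged, they attain the maximum of this expression over a convex set containing every $B$ that they could produce when split. The maximizer is unique by strict concavity. Hence every optimal partition of the outsiders produces the same $B$. ∎

**Example 1.** Take four single-antenna TXs of unit power and
$$H=\frac12\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$
Here $HH^*=I$, and the columns sum to zero. Under PP or SP, $Q=\frac43H^*H$ achieves $C=3\log(1+\frac4{3N_0})$.

If TX $i$ deviates, then $Q_T=\frac32(I-\frac13\mathbf 1\mathbf 1^*)$ satisfies (2) with $D_T=(\frac32+N_0)^{-1}I$. It gives $B=\frac32(I-\frac43h_ih_i^*)$, which annihilates $h_i$. Hence $v(\{i\})=\log(1+\frac3{4N_0})$.

The difference $4v(\{i\})-C$ is positive at $1/N_0=4$, since $4^4>(19/3)^3$, and it increases with $1/N_0$ from there. So the m-core and the r-core are empty at every SNR $1/N_0\ge4$. This contradicts [1, Thm. 5].

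### B. TX cooperation - Stability with enough RX antennas

The conclusion of [1] can be recovered when $H$ has full column rank. We first prove a determinant inequality.

**Lemma 4.** Let $0\prec\Sigma\preceq qI$, and put $E(s)=\Sigma_{SS}-\Sigma_{ST}(\Sigma_{TT}+sI)^{-1}\Sigma_{TS}$. Then
$$\log\det E(q)\ge\operatorname{Tr}[\log\Sigma]_{SS}.$$

*Proof.* We have $\log X=\int_0^\infty\bigl((1+s)^{-1}I-(X+sI)^{-1}\bigr)ds$ and $[(\Sigma+sI)^{-1}]_{SS}=(E(s)+sI)^{-1}$. By convexity of $X\mapsto\operatorname{Tr}X^{-1}$, the difference of the two sides is
$$\int_0^\infty\operatorname{Tr}\bigl[(E(s)+sI)^{-1}-(E(q)+sI)^{-1}\bigr]ds\ \ge\int_0^\infty\operatorname{Tr}\bigl[(E(q)+sI)^{-2}(E(q)-E(s))\bigr]ds.$$
Expand in eigenbases of $E(q)$ and $\Sigma_{TT}$. The right side becomes a nonnegative combination of the integrals
$$\int_0^\infty\frac e{(e+s)^2}\Bigl(\frac1{w+s}-\frac1{w+q}\Bigr)ds,\qquad e,w\in(0,q].$$
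Substitute $s=e\xi$, use $e\le q$, and pair $\xi$ with $1/\xi$. Each integral is at least
$$\int_0^1\Bigl(\frac1{w+q\xi}+\frac1{w+q/\xi}-\frac2{w+q}\Bigr)\frac{d\xi}{(1+\xi)^2}.$$
Over a common denominator, the bracket has numerator $q(q-w)(\xi+1/\xi-2)\ge0$. ∎

**Theorem 1.** Suppose $H^*H\succeq\frac52N_0I$, under PP or SP. Then there is an allocation with $x(\mathcal K)=C$ and $x(S)\ge v(S;\mathcal P)$ for every partition $\mathcal P$ and every $S\in\mathcal P$. In particular, the core is nonempty whatever the deviators expect.

*Proof.* Put $\Sigma=N_0(H^*H)^{-1}\preceq\frac25I$, so that $H^*R^{-1}H=(Q+\Sigma)^{-1}$. At an NE, Lemma 1 gives
$$(Q_U+\Sigma_{UU})^{-1}\preceq[(Q+\Sigma)^{-1}]_{UU}\preceq I$$
for each coalition $U$. Hence $Q\succeq\frac35I$.

Let $\Lambda=\operatorname{diag}(\nu_j)$, where $\nu_j=1+\Sigma_{jj}$ under PP and $\nu_j=(P+\operatorname{Tr}\Sigma)/n$ under SP. Write $\tilde X=\Lambda^{-1/2}X\Lambda^{-1/2}$. Then $\tilde\Sigma\preceq qI\preceq\tilde Q$ for some $q>0$. Under SP this holds because $\Lambda$ is scalar. Under PP it holds because $\tilde\Sigma\preceq\frac25I$ and $\tilde Q\succeq\frac37I$.

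Credit the owner of antenna $j$ with
$$x_j=a_j-[\log\tilde\Sigma]_{jj},\qquad a_j=(p_j+\Sigma_{jj})/\nu_j-1.$$
Taking Schur complements in (1) gives $v(S;\mathcal P)=\log\det(\tilde Q_S+E)-\log\det E$, where
$$E=\tilde\Sigma_{SS}-\tilde\Sigma_{ST}(\tilde\Sigma_{TT}+\tilde Q_T)^{-1}\tilde\Sigma_{TS}.$$
The first term is at most $\operatorname{Tr}(\tilde Q_S+\tilde\Sigma_{SS}-I)\le\sum_{j\in S}a_j$. Since $\tilde Q_T\succeq qI$, Lemma 4 gives $\log\det E\ge\operatorname{Tr}[\log\tilde\Sigma]_{SS}$. Thus $v(S;\mathcal P)\le x(S)$.

Finally, $\sum_ja_j=0$, so $C\le x(\mathcal K)=-\log\det\tilde\Sigma$. The covariance $\Lambda-\Sigma$ is feasible for the GC and attains this rate; it is the known full-rank optimum [10], [11]. Hence $x(\mathcal K)=C$. ∎

### C. TX cooperation - Cost of stability

We now allow any channel of rank $M$ and begin with PP. Let $Q^0$ be optimal for the GC, with received covariance $R_0$ and multipliers $D_0$. Let $\gamma_1\ge\dots\ge\gamma_M\ge0$ be the GC's stream SNRs, that is, the eigenvalues of $HQ^0H^*/N_0$. Define
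$$F=R_0^{-1/2}HD_0^{-1/2},\qquad u(S)=\operatorname{Tr}(F_SF_S^*),\qquad\delta=\frac1{1+\gamma_M}.$$
The weight $u$ is additive. Lemma 1 gives $FF^*\preceq I$, so $u(\mathcal K)\le M$. These weights are a noisy analogue of the $\ell_1$ Lewis weights [13].

The key lemma bounds the dimensions that a coalition can capture by deviating in terms of its weight in the GC.

**Lemma 5.** Under PP, at every SNR, every NE of $\{S,T\}$ satisfies
$$r\le\varphi\,(1+\delta)^3\,u(S).$$

*Proof.* *Step 1: coordinates.* Multiply the received signal by $R_0^{-1/2}$, and replace each input covariance $Q$ by $D_0^{1/2}QD_0^{1/2}$. We keep the names $Q,Q^0,A,B,R$, and $r$ is unchanged. The channel becomes $F$. The noise covariance becomes $N=N_0R_0^{-1}$, with $0\prec N\preceq\delta I\preceq I$.

Put $\Theta=I-N$. Then $FQ^0F^*=\Theta$, and (2) reads $F^*FQ^0=Q^0$. Therefore
$$Q^0=F^*\Theta F,\qquad FF^*\Theta=\Theta.$$
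Set $J=F_SF_S^*$ and $\bar J=I-J$. Then $F_TF_T^*\preceq\bar J$ and $F_TF_T^*\Theta=\bar J\Theta$.

Let $\ell=\operatorname{Tr}(J\Theta)\le u(S)$. Since $Q^0$ uses every antenna at full power,
$$\operatorname{Tr}Q_S\le\ell,\qquad\operatorname{Tr}Q_T\le\operatorname{Tr}\Theta-\ell.\tag{4}$$

*Step 2: a test strategy.* Under PP, the block-diagonal part of $Q^0$ is feasible for $\{S,T\}$. Its received covariance is
$$\Gamma=J\Theta J+\bar J\Theta\bar J+N.$$
The NE maximizes $\log\det R$, so the derivative in the direction $\Gamma-R$ is nonpositive:
$$\operatorname{Tr}(R^{-1}\Gamma)\le M.\tag{5}$$

*Step 3: three matrix inequalities.* Put
$$L=N-\tfrac12I,\qquad W=I+JL,\qquad c=\frac{\sqrt5}{2\varphi},\qquad m=\sqrt5(1+\delta)^3.$$
We claim that
$$W\bar JW^*\preceq\Gamma,\qquad W^*\Gamma^{-1}W\preceq I+2J,\qquad(W+cI)J(W+cI)^*\preceq m\Gamma.\tag{6}$$

Expanding gives $\Gamma=I-J+JL+LJ+J^2-2JLJ$. Since $\|L\|\le\frac12$,
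$$\Gamma-W\bar JW^*=J(I-L\bar JL)J\succeq\tfrac34J^2.$$
This proves the first claim.

Next, $WJ=J(I+LJ)$ gives $WJ^2W^*\preceq\frac94J^2$. Hence $\Gamma\succeq W(\bar J+\frac13J^2)W^*$. For $\lambda\in[0,1]$,
$$(1+2\lambda)(1-\lambda+\tfrac13\lambda^2)=1+\lambda(1-\lambda)(1-\tfrac23\lambda)\ge1.$$
So $\Gamma\succeq W(I+2J)^{-1}W^*$, which is equivalent to the second claim.

For the third claim, let $\Gamma_0=J^2+\bar J^2$. Then
$$\Gamma=\Gamma_0+\tfrac12N-\tfrac12(J-\bar J)N(J-\bar J)\succeq(1-\tfrac\delta2)\Gamma_0\succeq(1+\delta)^{-1}\Gamma_0.$$
The golden ratio enters through the polynomial identity
$$\sqrt5\bigl(\lambda^2+(1-\lambda)^2\bigr)-\lambda\bigl(1+c-\tfrac\lambda2\bigr)^2=\tfrac14\bigl(\lambda-\varphi^{-1}\bigr)^2\bigl(10+6\sqrt5-\lambda\bigr),$$
whose right side is nonnegative on $[0,1]$. Since $(W+cI)^*=(1+c)I-\frac12J+NJ$, every vector $w$ satisfies
$$\|J^{1/2}(W+cI)^*w\|\le\bigl\|J^{1/2}\bigl((1+c)I-\tfrac12J\bigr)w\bigr\|+\delta\|Jw\|\le(5^{1/4}+\delta)\sqrt{w^*\Gamma_0w}.$$
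Squaring, and using $(5^{1/4}+\delta)^2(1+\delta)\le m$, proves the third claim.

*Step 4: summation.* For any $X$ and any $E\succeq0$, expanding the squared Frobenius norm of $(\Gamma^{1/2}R^{-1}-\Gamma^{-1/2}X)E^{1/2}$ gives
$$2\operatorname{Re}\operatorname{Tr}(R^{-1}XE)\le\operatorname{Tr}(R^{-1}\Gamma R^{-1}E)+\operatorname{Tr}(X^*\Gamma^{-1}XE).$$
Apply this to $(X,E)=(W+cI,A)$, $(W,B)$ and $(W,N)$, and add.

Since $A+B+N=R$, the left sides sum to $2\operatorname{Tr}W+2cr$. The first terms on the right sum to at most $M$, by (5). For the last terms, the first and third claims of (6) give
$$F_T^*W^*\Gamma^{-1}WF_T\preceq I,\qquad F_S^*(W+cI)^*\Gamma^{-1}(W+cI)F_S\preceq mI.$$
Together with (4) and the second claim of (6), this yields
$$2\operatorname{Tr}W+2cr\le M+m\ell+(\operatorname{Tr}\Theta-\ell)+\operatorname{Tr}N+2\operatorname{Tr}(JN).$$
Now $2\operatorname{Tr}W=2M+2\operatorname{Tr}(JN)-u(S)$ and $\operatorname{Tr}\Theta+\operatorname{Tr}N=M$. Therefore
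$$2cr\le(m-1)\ell+u(S)\le m\,u(S).$$
Dividing by $2c=\sqrt5/\varphi$ finishes the proof. ∎

**Theorem 2.** Under PP, for every channel of rank $M$, every SNR and every coalition $S$,
$$v(S)\le u(S)\bigl[\varphi(1+\delta)^3\log(1+\gamma_1)+1\bigr].\tag{7}$$
Consequently
$$\kappa\le\frac{\varphi(1+\delta)^3\log(1+\gamma_1)+1}{\frac1M\sum_{i=1}^M\log(1+\gamma_i)},\qquad\text{and}\qquad\limsup_{N_0\to0}\kappa\le\varphi.$$

*Proof.* Apply Lemma 2(b) with $\gamma=1+\gamma_1$. In the coordinates of Step 1, the quantity $\operatorname{Tr}A/N_0$ becomes $\operatorname{Tr}(N^{-1}A)$. By (4) and $\|F\|\le1$, this is at most $(1+\gamma_1)u(S)$. Lemma 5 now gives (7).

The right side of (7) is additive in $S$, so it is an allocation. The bound on $\kappa$ follows from $u(\mathcal K)\le M$ and $C=\sum_i\log(1+\gamma_i)$.

Lemma 1 gives $R_0\succeq HD_0^{-1}H^*\succeq HH^*$. Thus $1+\gamma_M\ge\lambda_{\min}(HH^*)/N_0$, while $\gamma_1\le n\|H\|^2/N_0$. As $N_0\to0$, it follows that $\delta\to0$ and that each $\log(1+\gamma_i)$ equals $\log(1/N_0)+O(1)$. ∎

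*Discussion:* The bound on $\kappa$ depends only on the GC's stream SNRs, and not on the number of users. The allocation is obtained from one convex program, without evaluating any deviation. It also covers the jamming values of [3], which are at most $v(S)$. Theorem 4 shows that $\varphi$ cannot be lowered.

Step 2 fails under SP, because the GC may spend one TX's power on another's antennas. The constant then changes.

**Theorem 3.** Under SP, $\limsup_{N_0\to0}\kappa\le2$ for every channel and all power budgets. No smaller constant has this property.

*Proof.* *Upper bound.* Assume $\operatorname{rank}H=M$. Put $F=(HH^*)^{-1/2}H$, $J=F_SF_S^*$, $u=\operatorname{Tr}J$ and $\ell=MP_S/P$. Let $S$ be a proper coalition, and let $d_S,d_T$ be the two multipliers. By Lemma 1, $d_SP_S=r$ and $d_TP_T\le M-r$.

The matrix $\Delta$ is congruent to $(I-J)/d_T-J/d_S$. By Lemma 2(a), $J$ has at least $\operatorname{rank}A\ge r$ eigenvalues of size at least $d_S/(d_S+d_T)$. Hence $r\le u(1+d_T/d_S)$.

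If $r>\max(u,\ell)$, then
$$\frac{d_T}{d_S}\le\frac{(M-r)\ell}{(M-\ell)r}\le\frac\ell r,$$
and so $r\le u+u\ell/r\le u+\ell$. Thus $r\le u+\ell$ in every case.

Lemma 2(b) with $\gamma=1/N_0$ gives $v(S)\le(u+\ell)\log(1/N_0)+O(1)$. The weight $u+\ell$ is additive in $S$ and has total $2M$, while $C=M\log(1/N_0)+O(1)$. This proves the bound.

*Sharpness.* Fix $q\ge2$ and put $\eta=1/(8q^2M)$. Take $2q$ TXs with $M$ antennas each. The $q$ TXs of the first class have channels $G_k$ and power $\eta$. Those of the second class have channels $\sqrt\eta\,G_k$ and power 1. A common rescaling would restore the normalization of Section III without changing any rate.

Choose each $G_k$ diagonal, with generic entries in $[1,2]$. Then, for every proper split, the $M$ ratios of the diagonal entries of $H_SH_S^*$ and $H_TH_T^*$ are distinct. Hence $\dim\ker\Delta\le1$.

Let $S$ consist of one whole class and one TX from the other class. Then $P_S\ge1$, so $d_S\le M$ and $R\succeq H_SH_S^*/d_S\succeq I/M$. Also $\operatorname{Tr}B\le4q^2\eta=1/(2M)$. For small $N_0$,
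$$r=M-\operatorname{Tr}\bigl(R^{-1}(N_0I+B)\bigr)\ge M-M^2N_0-\tfrac12>M-1.$$
So $\operatorname{rank}A=M$. Lemma 2 gives $\operatorname{rank}B\le1$ and $v(S)/C\ge1-1/M-o(1)$.

There are $2q$ such coalitions, and each TX belongs to $q+1$ of them. Adding their constraints gives
$$\liminf_{N_0\to0}\kappa\ge\frac{2q}{q+1}\Bigl(1-\frac1M\Bigr),$$
which tends to 2 as $q,M\to\infty$. ∎

## V. TX Cooperation Game over Rayleigh Channels

In Sections V-A and V-B there are $K$ single-antenna TXs of unit power, under either PP or SP. A *Rayleigh channel* is one realization of $H$ with i.i.d. $\mathcal{CN}(0,1/M)$ entries. "With high probability" (w.h.p.) means with probability tending to 1 as $M\to\infty$.

If $K\le M$, Theorem 1 shows that cooperation is almost surely stable at high SNR. For $K>M$, we multiply the received signal by $(HH^*)^{-1/2}$. The channel and the noise covariance become
$$F=(HH^*)^{-1/2}H,\qquad N=N_0(HH^*)^{-1},$$
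and $FF^*=I$. We use three standard facts.

**(F1)** If $K/M\to\beta>1$, the extreme eigenvalues of $HH^*$ converge in probability to $(\sqrt\beta\pm1)^2$ [14].

**(F2)** If also $|S|/K\to t\in(0,1)$, the empirical spectral law of $F_SF_S^*$ converges weakly, in probability, to Wachter's law $\omega_t$ [15], [16]. This law has mass $(1-\beta t)^+$ at 0 and mass $(1-\beta(1-t))^+$ at 1. The remainder has a density supported on $[\lambda_-,\lambda_+]$, where
$$\lambda_\pm=\bigl(\sqrt{t(1-1/\beta)}\pm\sqrt{(1-t)/\beta}\bigr)^2.$$

**(F3)** Let $\Pi$ be a uniformly random orthogonal projection of rank $k$ in $\mathbb C^a$. Then $\max_{i,j}|(\Pi-\frac kaI)_{ij}|\to0$ in probability as $a\to\infty$, uniformly in $k$. This is concentration on the sphere [17] combined with a union bound.

### A. Loads below the golden ratio

**Proposition 1.** Let $H$ be any $M\times K$ channel of rank $M<K$. Suppose the columns of $F$ satisfy
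$$b:=\min_{i\ne j}\ \min_{z\in\mathbb C}\|f_j-zf_i\|^2>1/\varphi.$$
Then $\kappa\to K/M$ as $N_0\to0$, and both the m-core and the r-core are empty for all small $N_0$.

*Proof.* Let $S=\{i\}$, so that $A=f_if_i^*$. We show that $B$ is singular for small $N_0$.

Suppose $B$ is invertible, and let $d=\min_{j\in T}d_j$. By (3),
$$R=F_TD_T^{-1}F_T^*\preceq(I-f_if_i^*)/d.\tag{8}$$
Choose $j\in T$ with $d_j=d$ and $Q_{jj}\le1$, which is possible under either constraint. By (2), $D_TQ_TD_T=F_T^*R^{-1}BR^{-1}F_T$. Substituting $B=R-f_if_i^*-N$ gives
$$d^2\ge f_j^*R^{-1}f_j-|f_i^*R^{-1}f_j|^2-f_j^*R^{-1}NR^{-1}f_j.$$

Since $R\succ f_if_i^*$, we have $f_i^*R^{-1}f_i<1$. The first two terms therefore total at least
$$\min_z\,(f_j-zf_i)^*R^{-1}(f_j-zf_i),$$
which is at least $db$ by (8). Lemma 1 gives $2R\succeq FF^*=I$ and $f_j^*R^{-1}f_j\le d$, so the last term is at most $2\|N\|d$. Hence $d\ge b-2\|N\|$.

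Using (8) again, with $\|f_i\|^2\ge b$, we find for small $N_0$ that
$$1>f_i^*R^{-1}f_i\ge\frac{d\|f_i\|^2}{1-\|f_i\|^2}\ge\frac{(b-2\|N\|)\,b}{1-b}.$$
But $b>1/\varphi$ means $b^2>1-b$, and $\|N\|\to0$. This is a contradiction.

By Lemma 2(c), every singleton earns at least $\log(1/N_0)-O(1)$, while $C=M\log(1/N_0)+O(1)$. Thus $\liminf\kappa\ge K/M$. The matching upper bound follows from $v(S)\le|S|\log(1+\|H\|^2/N_0)$. Lemma 3 gives the claim about the r-core. ∎

**Theorem 4.** Fix $\epsilon>0$ and let $M<K\le(\varphi-\epsilon)M$. On a Rayleigh channel, under PP or SP, w.h.p.
$$\lim_{N_0\to0}\kappa=K/M,$$
and the m-core and the r-core are empty at all sufficiently high SNRs. In particular, under PP,
$$\sup_H\ \limsup_{N_0\to0}\kappa=\frac{1+\sqrt5}2,$$
where the supremum is over all channels of all sizes.

*Proof.* The matrix $F^*F$ is a uniformly random projection of rank $M$ in $\mathbb C^K$. By (F3), w.h.p. $b=M/K+o(1)>1/\varphi$, so Proposition 1 applies. For the last claim, take $K=\lfloor(\varphi-\epsilon)M\rfloor$, let $\epsilon\to0$, and use Theorem 2. ∎

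The case $K=M+1$ shows that, on large Rayleigh channels, high-SNR stability is lost as soon as the TXs outnumber the RX antennas.

### B. Arbitrary loads at a fixed SNR

Theorem 4 lets the SNR grow before the dimension. We now show that instability also occurs at an SNR independent of the dimension, and at larger loads.

For $\beta>1$ and $t\in(0,1)$, define $\tau\in(0,1)$ and $\rho(t)$ by
$$\rho(t)=\omega_t((\tau,1])=\frac{t\tau}{t\tau+(1-t)(1-\tau)}.\tag{9}$$
The solution exists and is unique. Indeed, the last expression increases strictly from 0 to 1. The middle one is continuous and nonincreasing on $(0,1)$, positive near 0, and bounded away from 1 near 1. Put
$$\kappa_*(\beta)=\sup_{0<t<1}\rho(t)/t.$$

**Theorem 5.** Let $K/M\to\beta>1$ on a Rayleigh channel, under PP or SP. For every $\epsilon>0$ there is $N_*=N_*(\beta,\epsilon)>0$ such that, w.h.p.,
$$\kappa\ge\kappa_*(\beta)-\epsilon\qquad\text{for all }N_0\le N_*.$$
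Moreover, $\kappa_*(\beta)>1$ whenever $\beta\ne2$, and
$$\kappa_*(\beta)\ge\min\Bigl\{\beta,\frac1{\beta-1}\Bigr\},\qquad\liminf_{\beta\to\infty}\kappa_*(\beta)\ge\frac{1+\sqrt2}2.$$

*Proof.* Fix $t$ and a coalition $S$ of size $\lfloor tK\rfloor$, and take $N_0\le1$. The estimates below hold w.h.p., uniformly over $N_0$ and the NE. Implied constants depend only on $\beta$ and $t$.

*Step 1: a candidate equilibrium.* Put
$$\mu_S=\frac{\rho(t)}{\beta t},\qquad\mu_T=\frac{1-\rho(t)}{\beta(1-t)},$$
and write $\mu_j=\mu_U$ for $j\in U$. Then $\mu_S/\mu_T=\tau/(1-\tau)$ and $\sum_j\mu_j=M+o(M)$.

Let $J_U=F_UF_U^*$, so that $J_S+J_T=I$. Let $E_S$ be the spectral projection of $J_S$ for $(\tau,1]$, and let $E_T=I-E_S$. Define $Z_U=\mu_UJ_U^{-1}E_U$, with the inverse taken on the range of $E_U$, and put $Z=Z_S+Z_T$. The matrices $Z,J_S,J_T$ commute, and the choice of $\tau$ gives $ZJ_U\preceq\mu_UI$. Hence
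$$F_U^*ZF_U\preceq\mu_UI,\qquad\|Z\|\le\mu_S+\mu_T.$$

The matrix $F_U^*Z_UF_U/\mu_U$ is an orthogonal projection. By (F2) and (9), its rank is $\mu_U|U|+o(M)$. Its law is invariant under unitary conjugation, because the law of $H_U$ is invariant under right multiplication by a unitary matrix. So (F3) gives
$$f_j^*Z_Uf_j=(1+o(1))\mu_j^2\qquad\text{uniformly in }j\in U.$$

*Step 2: the true multipliers are close to $\mu$.* By Lemma 1, $F_UD_U^{-1}F_U^*\preceq R$. Take the trace against $Z_U$ and add over $U\in\{S,T\}$:
$$(1-o(1))\sum_j\frac{\mu_j^2}{d_j}\le\operatorname{Tr}(ZR)\le\sum_j\mu_j+\|Z\|\operatorname{Tr}N.$$
By (F1), $\operatorname{Tr}N=O(N_0M)$. Also $d_j\le1$ and $\sum_jd_j=\operatorname{Tr}(DQ)\le M$. Therefore
$$\sum_j(d_j-\mu_j)^2\le\sum_j\Bigl(d_j-2\mu_j+\frac{\mu_j^2}{d_j}\Bigr)\le o(M)+O(N_0M).$$
Fix a small $\eta>0$. For $N_0$ below a constant depending on $\beta,t,\eta$, all but $\eta M$ indices satisfy $|d_j/\mu_j-1|\le\eta$.

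*Step 3: the deviator's rate.* Replacing the exceptional $d_j$ by $\mu_j$ changes $\Delta$ by a matrix of rank at most $\eta M$. After this change,
$$\Delta\preceq\frac{I-J_S}{(1-\eta)\mu_T}-\frac{J_S}{(1+\eta)\mu_S}.$$
The right side is negative on the eigenspaces of $J_S$ above a threshold $\tau_\eta$, and $\tau_\eta\to\tau$ as $\eta\to0$. By Lemma 2(a) and (F2),
$$M-\operatorname{rank}B\ge\bigl(\omega_t((\tau_\eta,1])-\eta-o(1)\bigr)M.$$
By (F1), the constant terms in Lemma 2(c) are $O(M)$. So for any $\epsilon'>0$ we can choose $\eta$, and then $N_*$, such that w.h.p.
$$v(S)\ge(\rho(t)-\epsilon')\,C\qquad\text{for all }N_0\le N_*.$$

By symmetry and Markov's inequality, w.h.p. this holds for a fraction $1-o(1)$ of all coalitions of size $\lfloor tK\rfloor$. Averaging $x(S)\ge v(S)\ge0$ over all coalitions of that size gives $\kappa\ge(\rho(t)-\epsilon')/t-o(1)$. Choosing $t$ nearly optimal and $\epsilon'$ small proves the first claim.

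*Step 4: the function $\kappa_*$.* For small $t$, the law $\omega_t$ puts mass $\beta t$ on $[\lambda_-,\lambda_+]$ and the rest at 0. Thus $\rho(t)\le\beta t$ and $\tau<\lambda_+$. Moreover, either $\rho(t)=\beta t$ or $\tau>\lambda_-$. Since $\lambda_\pm\to1/\beta$ as $t\to0$, (9) gives
$$\lim_{t\to0}\frac{\rho(t)}t=\min\Bigl\{\beta,\frac1{\beta-1}\Bigr\}.$$
For $1<\beta<2$, this limit exceeds 1. For $\beta>2$ it is below 1. Exchanging $S$ and $T$ then gives $\rho(1-t)=1-\rho(t)>1-t$ for small $t$. In both cases $\kappa_*(\beta)>1$.

Finally, for fixed $t$ and large $\beta$, the law $\omega_t$ has no atoms and $\lambda_\pm\to t$. Hence $\tau\to t$ and $\rho(t)/t\to t/(t^2+(1-t)^2)$. At $t=1/\sqrt2$ this equals $(1+\sqrt2)/2$. ∎

*Discussion:* The proof exhibits different deviators on the two sides of $\beta=2$. Below it, a small group gains by leaving. Above it, a large majority gains by excluding the rest.

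### C. Discussion

*1) Choice of receiver.* It is suggested in [1] that SUD enforces cooperation better than successive interference cancellation (SIC). On overloaded channels the comparison can be reversed, provided that the SIC receiver may choose its time sharing separately for each partition. As in [1], coalitions choose one covariance for each decoding order.

**Proposition 2.** Suppose $n>M$ and every $M$ columns of $H$ are linearly independent. Under PP or SP, for all small $N_0$, there is a time sharing of the two decoding orders of each partition $\{S,T\}$ for which the m-core of the SIC game is nonempty.

*Proof.* Let $n_S$ be the number of antennas of $S$, and set $x(S)=n_SC/n$. When decoded last, $S$ earns $\min(n_S,M)\log(1/N_0)+O(1)$. For every proper nonempty $S$, this exceeds $x(S)$ when $N_0$ is small.

In either order the two rates sum to at most $C$. So, when decoded first, $S$ earns less than $C-x(T)=x(S)$. Some time sharing therefore gives $S$ exactly $x(S)$, and it gives $T$ at most $x(T)$. ∎

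*2) What remains open.* Theorem 5 does not decide stability at $\beta=2$, and it gives only a lower bound on $\kappa$. Theorems 2 and 3 concern outsiders who stay merged. We have not proved them for the r-core or for outsiders who split into singletons. At moderate SNR, Theorem 2 remains valid, but we do not claim that it is tight.

## VI. Conclusions

With a multi-antenna SUD receiver, interference does not reliably deter deviation, because the outsiders' best response can leave dimensions free for the deviator. Cooperation is stable when the channel has full column rank and its weakest mode has an SNR of at least 4 dB. On large Rayleigh channels with equal-power single-antenna TXs, high-SNR stability is lost, with high probability, at the first excess TX. When outsiders stay merged, the cost of restoring it is bounded independently of the network size. At high SNR, the worst-case factor is exactly the golden ratio under per-antenna constraints and exactly 2 under sum power constraints.
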